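# Heterogeneous Oscillator Ising Machines Do Not Stabilize the Ground State First

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization parameters of an oscillator Ising machine (OIM) decide which spin configurations are stable. Ideally they stabilize a global minimizer and nothing worse, and random heterogeneity has been proposed as a way to achieve this. We prove that on the Sherrington–Kirkpatrick ensemble no choice made independently of the instance does so. There is an absolute constant $c>0$ such that, for any regularization vector, with high probability at least $e^{cN}$ configurations lie $cN$ above the ground state in energy and yet exceed its smallest Hessian eigenvalue by $c$. This persists when the vector is picked, with knowledge of the instance, from $e^{cN}$ candidates. In contrast, every network admits a signed regularization vector, built from its solution, that stabilizes only global minimizers. We also determine the smallest Hessian eigenvalue of the ground state in terms of its local fields, and show that random heterogeneity strictly lowers it. The proofs rest on a decomposition of the ground state's signed graph into a conditioned Gaussian matrix and a semidefinite matrix of bounded trace.

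## I. Introduction

An OIM encodes the spin configurations of an Ising model as equilibria of a network of phase oscillators [1]. As the regularization is raised, these equilibria become stable one after another. If the ground state came first, there would be a range of parameters in which every stable spin configuration is optimal. Whether such a range exists, or can be created by giving the oscillators different parameters, is a basic design question.

For large frustrated networks the question is hard for two reasons. Stability is governed by an extreme eigenvalue, which low-order spectral moments do not determine. Moreover, the ground state depends on all the couplings, so its Hessian does not belong to a standard random matrix ensemble. We overcome both obstacles for Gaussian couplings.

### Related Work

Bashar, Lin and Shukla [2] observed numerically that homogeneous regularization can favor optimal configurations. Erementchouk, Shukla and Mazumder [3] asked whether the maximum cut is the first configuration to become stable, and found this in about one fifth of their random 17-node graphs. Allibhoy, Montanari, Pasqualetti and Motter [4] wrote the Hessian as a shifted signed Laplacian and settled the frustration-free case. From spectral moments and simulations on Erdős–Rényi graphs, they argued that random heterogeneity can stabilize the global minimizers alone, and they left the extreme eigenvalue for future work. See also the survey [5].

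For even spherical spin glasses, Sellke [6] located the Hessian edge at near-ground states using interpolation bounds. We know of no such result for the OIM Hessian. Ising configurations whose local fields are bounded away from zero were shown to exist in [7], [8]. The ground state, by contrast, is predicted to have a field density that is linear at zero [9]. Lemma 1 proves a weak form of this prediction, related in spirit to replica symmetry breaking at zero temperature [10], [11].

We borrow four tools: Föllmer's drift [12], Gaussian comparison after conditioning [13], barrier potentials [14], and the dual of the max-cut relaxation [15].

### Statement of Contributions

Our main result, Theorem 4, shows that exponentially many configurations, each suboptimal by an extensive amount, become stable strictly before the ground state. No assumption is made on the size, sign or distribution of the parameters. Theorem 1 shows that the conclusion fails if the parameters may depend arbitrarily on the instance. Theorem 2 describes the signed graph of the ground state, and Theorem 3 gives its smallest Hessian eigenvalue. Theorem 5 applies these results to random heterogeneity.

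## II. Preliminaries

### A. Notation

Products and functions of vectors act entrywise. For $v\in\mathbb R^N$, let $\langle v\rangle=\frac1N\sum_iv_i$, $\|v\|_N=\langle v^2\rangle^{1/2}$ and $D_v=\operatorname{diag}(v)$. The Euclidean and operator norms are written $\|\cdot\|$, and $B^{\circ2}$ is the entrywise square of a matrix $B$.

Let $\mathbf 1_S$ be the indicator of a set $S$, $\hat{\mathbf 1}=\mathbf 1/\sqrt N$ and $P=I-\hat{\mathbf 1}\hat{\mathbf 1}^\top$. The projections onto a subspace $V$ and onto the coordinates in $S$ are $P_V$ and $P_S$. The letter $C$ denotes absolute constants, and $o(1)$ refers to $N\to\infty$.

### B. The Ising Model

Let $J$ be symmetric with zero diagonal. The energy and the *local fields* of $\sigma\in\{-1,1\}^N$ are
$$\mathcal H(\sigma)=-\tfrac12\sigma^\top J\sigma,\qquad h(\sigma)=D_\sigma J\sigma .$$
As in [4], the signed graph of $\sigma$ has adjacency matrix $A(\sigma)=D_\sigma JD_\sigma$ and Laplacian $L(\sigma)=D_{h(\sigma)}-A(\sigma)$. If $\sigma^S$ is obtained by flipping the spins in $S$, then
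$$\tfrac12\big(\mathcal H(\sigma^S)-\mathcal H(\sigma)\big)=\mathbf 1_S^\top L(\sigma)\mathbf 1_S=\sum_{i\in S}h_i(\sigma)-\mathbf 1_S^\top A(\sigma)\mathbf 1_S. \tag{1}$$
A *ground state* $\sigma^*$ is a global minimizer of $\mathcal H$. In the *Sherrington–Kirkpatrick (SK) ensemble*, the $J_{ij}$ with $i<j$ are independent $\mathcal N(0,1/N)$ variables, and $\sigma^*$ is almost surely unique up to sign.

### C. Gaussian Estimates

Adding an independent $\mathcal N(0,2/N)$ diagonal to an SK matrix gives a GOE matrix $G$. We use the following standard facts [16]–[18].

**(G1)** If a random matrix has a log-concave density with respect to the GOE, and $f$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-Nt^2/4}$.

**(G2)** For fixed $B$ and $V$, the Chevet–Gordon inequality gives $\mathbb E\|BGP_V\|\le\|B\|_F/\sqrt N+3\|B\|\sqrt{\dim V/N}$.

**(G3)** Let $r=P_{V^\perp}x$ and $\xi\sim\mathcal N(0,P_{V^\perp}/N)$. For continuous $f$,
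$$\mathbb E\min_{\|x\|=1}\{f(x)-r^\top Gr\}\ \ge\ \mathbb E\min_{\|x\|=1}\{f(x)-2\|r\|\,\xi^\top x\}.$$
This is the Sudakov–Fernique inequality, since the increment variances on the right exceed those on the left by $\frac2N[(\|r\|^2-\|r'\|^2)^2+2(\|r\|\|r'\|-r^\top r')^2]$.

**(G4)** For $\xi\sim\mathcal N(0,I/N)$ and $t\le\|B\|$, the Hanson–Wright inequality gives $\mathbb P(|\xi^\top B\xi-\frac1N\operatorname{tr}B|>t)\le2e^{-Nt^2/(C\|B\|^2)}$.

**(G5)** The following hold with probability $1-O(N^{-10})$. The matrices $J$ and $G$ have norm at most $3$ and entries at most $N^{-1/2}\log N$ in modulus. Also $\|G\mathbf 1\|_\infty\le\log N$ and $\|G^{\circ2}-\hat{\mathbf 1}\hat{\mathbf 1}^\top\|\le N^{-0.45}$. Finally, by a union bound, for all $\sigma$ and all $S$ of size $sN$,
$$\mathbf 1_S^\top A(\sigma)\mathbf 1_S\le C|S|\sqrt{s\log(e/s)}. \tag{2}$$

## III. Problem Formulation

The OIM with regularization vector $\mu\in\mathbb R^N$ is the gradient system
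$$\dot\theta_i=\sum_jJ_{ij}\sin(\theta_j-\theta_i)-\mu_i\sin(2\theta_i).$$
We allow $\mu_i<0$, which corresponds to injecting the second harmonic in antiphase. Throughout, $m=2\mu$.

Each $\sigma$ defines an equilibrium in $\{0,\pi\}^N$ with Hessian
$$H(\sigma,\mu)=L(\sigma)+D_m=D_\sigma\big(D_{h(\sigma)+m}-J\big)D_\sigma. \tag{3}$$
Its *stability margin* is $\lambda(\sigma,\mu)=\lambda_{\min}(H(\sigma,\mu))$. The equilibrium is asymptotically stable if the margin is positive and unstable if it is negative. A common offset $\mu\mapsto\mu+t\mathbf 1$ adds $2t$ to every margin, so configurations become stable in decreasing order of their margins.

We call $\mu$ *selective* if some ground state has positive margin and every suboptimal configuration has negative margin.

**Example 1.** Take a triangle with couplings $-1$ and a separate edge with coupling $1/4$. Under a homogeneous parameter $\bar\mu$, the ground states have positive margin when $2\bar\mu>1$. Violating the edge requires only $2\bar\mu>1/2$, so no homogeneous choice is selective. The choice $\mu_i=1$ on the triangle and $\mu_i=0.1$ on the edge is selective. △

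Heterogeneity can therefore help when it is matched to the network. This raises three questions.

**Problem 1.**

(i) Does a selective $\mu$ always exist?

(ii) What is the margin of the ground state of a large random network?

(iii) Can a selective $\mu$ be chosen with little or no knowledge of the instance?

## IV. Selective Regularization of a Known Network

By (3), the sets of stabilizing parameters of all configurations are translates of one convex set. This answers the first question.

**Theorem 1** *(Existence of selective parameters).* Every network has a selective $\mu\in\mathbb R^N$.

*Proof.* We may assume that $\mathcal H$ is not constant. Let $\Delta>0$ be the gap between its two lowest values. Let $y^*$ minimize $\sum_iy_i$ subject to $D_y\succeq J$. The minimum is attained because feasible vectors are nonnegative. Set
$$m=y^*-h(\sigma^*)+(\Delta/N)\mathbf 1 .$$
By (3), $\lambda(\sigma^*,\mu)\ge\Delta/N$. Since $\sum_ih_i(\sigma)=-2\mathcal H(\sigma)$, every suboptimal $\sigma$ satisfies $\sum_i(h_i(\sigma)+m_i)\le\sum_iy_i^*-\Delta$. Hence $h(\sigma)+m$ is infeasible, that is, $\lambda(\sigma,\mu)<0$. ∎

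This design uses the solution. The next section shows that some dependence on the instance is unavoidable.

## V. Ensembles of Networks

From now on $J$ is drawn from the SK ensemble. The margins will be expressed through
$$\Lambda(d)=\max_{y<\min_id_i}\big\{y-\langle(d-y)^{-1}\rangle\big\},\qquad d\in\mathbb R^N.$$
This is the lower edge of the free convolution of the empirical law of $d$ with the semicircle law [19], although we do not use that fact. The map $\Lambda$ is 1-Lipschitz in the sup norm.

Call $y$ *admissible* for $d$ if $\min d-3\le y<\min d$ and $\langle(d-y)^{-2}\rangle\le1$. The maximizer above is admissible.

### A. The Signed Graph of the Ground State

We first replace $\sigma^*$ by a smooth proxy. Given $J$, let $\sigma^1,\sigma^2$ be independent samples with weights proportional to $e^{-\beta\mathcal H}$, where $\beta=N^2$. Put $h=h(\sigma^1)$, $\tau=\sigma^1\sigma^2$ and $R=\langle\tau\rangle$. For bounded $\phi$ with bounded continuous derivative, Gaussian integration by parts gives
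$$\mathbb E\big\langle h\phi(h)-(1-\tfrac1N)\phi'(h)\big\rangle=\beta\,\mathbb E\big\langle\phi(h)(1-R\tau)\big\rangle. \tag{4}$$
Taking $\phi=1$ yields $\beta\,\mathbb E(1-R^2)=\mathbb E\langle h\rangle\le\mathbb E\|J\|\le2+o(1)$. Since $1-R^2\ge2/N$ unless $\sigma^1=\pm\sigma^2$,
$$\mathbb P(\sigma^1=\pm\sigma^*)\ge\mathbb P(\sigma^1=\pm\sigma^2)\ge1-O(1/N).$$

Let $W$ be $A(\sigma^1)$ plus an independent $\mathcal N(0,2/N)$ diagonal. The law of $J$ is invariant under $J\mapsto D_\sigma JD_\sigma$, so the density of $W$ with respect to the GOE is
$$\Phi(W)=\frac{2^Ne^{\beta\mathbf 1^\top W\mathbf 1/2}}{\sum_{\tau\in\{-1,1\}^N}e^{\beta\tau^\top W\tau/2}} .$$
This function is log-concave.

**Theorem 2** *(Decomposition of the signed graph).* On an enlarged probability space there is a GOE matrix $G$, independent of $PW\mathbf 1$, such that $Y=P(G-W)P$ satisfies
$$Y\succeq0,\qquad Y_{ij}\ge-\tfrac1N\operatorname{tr}Y\ \text{ for all }i,j,\qquad\operatorname{tr}Y=\hat{\mathbf 1}^\top(W-G)\hat{\mathbf 1}.$$

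*Proof.* The map $\mathcal P(M)=PMP+(\hat{\mathbf 1}^\top M\hat{\mathbf 1})\hat{\mathbf 1}\hat{\mathbf 1}^\top$ is an orthogonal projection on symmetric matrices. Sample $W_0=W-\mathcal PW$ from its marginal law. It determines $PW\mathbf 1$.

Let $B_t$ be an independent matrix Brownian motion such that $G=B_1$ is GOE. With $W_0$ fixed, put $\psi_t(X)=\mathbb E\,\Phi(W_0+X+\mathcal PB_{1-t})$ for $X$ in the range of $\mathcal P$, and solve
$$dX_t=\mathcal P\,dB_t+\tfrac2N\nabla\log\psi_t(X_t)\,dt,\qquad X_0=0 .$$
The drift is bounded and Lipschitz. This is Föllmer's process [12]: by Girsanov's theorem, $X_1$ has density proportional to $\Phi(W_0+\cdot)$ with respect to the law of $\mathcal PG$. We may therefore identify $W$ with $W_0+X_1$.

The gradient of $\log\Phi$ is a nonnegative combination of the matrices $\mathbf 1\mathbf 1^\top-\tau\tau^\top$, and $\nabla\log\psi_t$ is a weighted average of $\mathcal P\nabla\log\Phi$. Hence there are random $c_\tau\ge0$ with
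$$\mathcal P(W-G)=\sum_\tau c_\tau\big[(1-\langle\tau\rangle^2)\mathbf 1\mathbf 1^\top-(P\tau)(P\tau)^\top\big].$$
Thus $Y=\sum_\tau c_\tau(P\tau)(P\tau)^\top\succeq0$. Both $\operatorname{tr}Y$ and $\hat{\mathbf 1}^\top(W-G)\hat{\mathbf 1}$ equal $N\sum_\tau c_\tau(1-\langle\tau\rangle^2)$. The entries of $P\tau$ are $\pm1-\langle\tau\rangle$, so any product of two of them is at least $-(1-\langle\tau\rangle^2)$. ∎

Define
$$\tilde h=PW\mathbf 1+\big(\mathbb E\langle h\rangle+N^{-1/4}\big)\mathbf 1,\qquad \tilde W=PGP+\tfrac1N\big(\tilde h\mathbf 1^\top+\mathbf 1\tilde h^\top-\langle\tilde h\rangle\mathbf 1\mathbf 1^\top\big).$$
Then $\tilde h$ is independent of $G$, $\tilde W\mathbf 1=\tilde h$, and
$$W=\tilde W-Y+\epsilon_N\hat{\mathbf 1}\hat{\mathbf 1}^\top,\qquad\epsilon_N=\hat{\mathbf 1}^\top W\hat{\mathbf 1}-\langle\tilde h\rangle. \tag{5}$$

Both samples have energy within $N^{-1/2}$ of the minimum, except with probability at most $2^{N+1}e^{-N^{3/2}}$. In that case $h_i\ge-N^{-1/2}$ for all $i$. The vector $\tilde h$ is exchangeable and $\sqrt N$-Lipschitz in $W$. By (G1) and (G5), there is therefore an event $\Omega_0$ of probability $1-O(N^{-10})$ on which the energy bound, (G5) and the following hold:
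$$\begin{gathered}
|\epsilon_N|,\ \|\tilde h-h\|_\infty\le2N^{-1/4},\qquad0\le\tilde h_i\le\log N,\qquad\langle\tilde h^6\rangle,\ \|\tilde W\|\le C,\\
\operatorname{tr}Y\le3,\qquad|\tilde W_{ij}|,\ |Y_{ij}|,\ \|\tilde W^{\circ2}-\hat{\mathbf 1}\hat{\mathbf 1}^\top\|\le N^{-2/5}.
\end{gathered}\tag{6}$$

Let $\Omega=\Omega_0\cap\{\sigma^1=\pm\sigma^*\}$. This event does not depend on $\mu$. A statement holds *typically* if, for each deterministic $\mu$ and all large $N$, the probability that $\Omega$ occurs and the statement fails is at most $e^{-c'N}$. Here $c'>0$ and the threshold on $N$ may depend on fixed auxiliary parameters, but not on $\mu$.

Let $\nu_N$ be the law of $h_1(\sigma^*)$. Its second moment is at most $4+o(1)$. For deterministic 1-Lipschitz functions $\phi_i$, any $\varepsilon>0$ and large $N$, each of $v=h(\sigma^*),\,h,\,\tilde h$ satisfies
$$\mathbb P\Big(\Big|\frac1N\sum_i\Big(\phi_i(v_i)-\int\phi_i\,d\nu_N\Big)\Big|>\varepsilon\Big)\le2e^{-\varepsilon^2N/16}. \tag{7}$$
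This follows from (G1), because the coordinates of the three vectors differ by $o(1)$ in $L^1$. For $h(\sigma^*)$, the density $\Phi$ is replaced by a multiple of the indicator of the convex cone on which $\mathbf 1$ is a ground state.

### B. Local Fields of the Ground State

We next show that the ground state has many weakly held spins.

**Lemma 1** *(Small local fields).* Every subsequential limit $\nu$ of $\nu_N$ has a density $p$ with $0<p\le3$ on $(0,\infty)$, and $\int t^{-2}\,d\nu(t)=\infty$.

*Proof.* The right side of (4) defines a positive measure $\kappa_N$ of mass at most $3$. Pass to a vague limit $\kappa$. Then $\nu'+t\nu=\kappa$ as distributions. Since $\nu$ vanishes on $(-\infty,0)$, it has the density
$$p(t)=\int_{[0,t]}e^{(x^2-t^2)/2}\,\kappa(dx)\le3. \tag{8}$$
It suffices to prove that the integral diverges, since positivity of $p$ then follows from (8). Suppose that it converges. Then $\kappa(\{0\})=0$. By dominated convergence, there is also $s_0\in(0,\frac12)$ such that
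$$\int e^{-t/(4\sqrt s)}\,d\nu(t)\le e^{-4}s\qquad\text{for }0<s\le s_0. \tag{9}$$

Let $S$ be the smaller of the two sets on which $\tau$ is constant, and let $s=|S|/N$. The weight $1-R\tau_i$ equals $2(1-s)$ on $S$ and $2s$ elsewhere. Its mean is $1-R^2=4s(1-s)$. Since $\beta=N^2$, events of probability $O(N^{-10})$ contribute $o(1)$ to $\kappa_N$, so we work on $\Omega_0$. There the left side of (1), with $\sigma=\sigma^1$, is at most $N^{-1/2}$. Fix $\delta<s_0$ and split $\kappa_N$ according to $s$.

*Small sets, $s<\delta$.* By (1), (2) and Markov's inequality, at least half of the nodes of $S$ have $|h_i|\le r_\delta:=C\sqrt{\delta\log(e/\delta)}$. These nodes carry at least a quarter of the total weight. The mass of this part is therefore at most $4\kappa([-r_\delta,r_\delta])+o(1)$.

*Intermediate sets, $\delta\le s\le s_0$.* By (5), $L(\sigma^1)\succeq P(D_{\tilde h}-G)P-o(1)I$. With $x=P\mathbf 1_S$, equation (1) then forces
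$$x^\top Gx\ge\tfrac14\sum_{i\in S}\tilde h_i-o(N).$$
For fixed $S$, the left side is a centered Gaussian of variance at most $2s^2N$, independent of $\tilde h$. Apply Chernoff's bound with parameter $s^{-1/2}$ and sum over all sets of size $sN$. The conditional probability given $\tilde h$ is at most
$$e^{o(N)}\Big(\frac{e^2}{s}\big\langle e^{-\tilde h/(4\sqrt s)}\big\rangle\Big)^{sN}.$$
By (7) and (9), this is at most $e^{-\delta N+o(N)}$ outside an exponentially rare event. This part therefore has mass $o(1)$.

*Large sets, $s>s_0$.* Here $1-R\tau_i\le(1-R^2)/s_0$. By (7), this part assigns at most $\frac3{s_0}\int\phi\,d\nu+o(1)$ to any nonnegative $\phi\in C_c^1$.

Letting $N\to\infty$ and then $\delta\to0$ gives $\kappa\le\frac3{s_0}\nu$. By (8), $p(t)\le\frac3{s_0}\int_0^tp$. Grönwall's inequality gives $p=0$, a contradiction. ∎

For the rest of the paper, $d=\tilde h+m$, and $m^*$ is a median of the entries of $m$.

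**Lemma 2** *(Location of the barrier).* There are absolute constants $a,c_0\in(0,1)$ for which the following holds typically. If $\|d'-d\|_N\le c_0$, $y$ is admissible for $d'$, and $g=(d'-y)^{-1}$, then:

(i) $y\le m^*-a$;

(ii) $\langle g+\tilde h-g\tilde h^2\rangle\ge a$;

(iii) at least $N/10$ entries of $d'-y$ lie outside $[1-a,1+a]$.

*Proof.* We take $a$ small and then $c_0$ smaller. The conclusions of Lemma 1 transfer to $\nu_N$ for large $N$ by tightness.

(i) For small $a$ we have $\int(t+a)^{-2}d\nu_N\ge4$. If $y>m^*-a$, then (7) gives
$$\langle g^2\rangle\ge\frac1N\sum_{i:\,m_i\le m^*}\big(\tilde h_i+a+|d_i'-d_i|\big)^{-2}\ge\frac32-\frac{2c_0}{a^3}>1,$$
which contradicts admissibility.

(ii) Fix $\varepsilon>0$ and consider the $\lceil\varepsilon N\rceil$ nodes with the smallest $m_i$. By Lemma 1 and (7), a positive fraction of them have $\tilde h_i\le\varepsilon$. For small $c_0$, one of these also has $|d_i'-d_i|\le\varepsilon$, so $y<m_i+2\varepsilon$. Hence $d'-y\ge\tilde h-3\varepsilon$ at all but $3\varepsilon N$ nodes.

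Wherever this inequality holds, separating the cases $g\tilde h\le\frac12$ and $g\tilde h>\frac12$ gives
$$g+\tilde h(1-g\tilde h)\ge\tfrac12\min(\tilde h,1/\tilde h)-3\varepsilon g\tilde h .$$
By Hölder's inequality and (6), the other nodes contribute at most $C\varepsilon^{1/6}$ to $\langle g\tilde h^2\rangle$. The mean in (ii) is thus at least $\frac12\langle\min(\tilde h,1/\tilde h)\rangle-C\varepsilon^{1/6}$. For small $\varepsilon$, this exceeds a positive absolute constant.

(iii) Since $p\le3$, (7) shows that typically at most half of the $d_i$ lie within $1/20$ of a given point. Take a union bound over the points of $\frac1{100}\mathbb Z$ within distance $N$ of $\min m$. For small $a$ and $c_0$, failure of (iii) contradicts this bound at the grid point nearest to $y+1$. ∎

### C. The Edge of the Hessian Spectrum

We will flip spins chosen by inspecting a small set of rows. The next lemma shows that such inspection creates no eigenvalue below the edge.

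A *pool* is a random set $\Pi$ of at most $\gamma N$ nodes such that $0\le\tilde h_j\le1$ on $\Pi$ and $(\tilde h,\Pi)$ is independent of $G$. Let $V$ be spanned by $\mathbf 1$ and the coordinate vectors of $\Pi$. Let $\mathcal F$ be the data $(\tilde h,\Pi,GP_V)$. We write $o_\gamma(1)$ for quantities that vanish as $\gamma\to0$ with the other parameters fixed, uniformly in $\mu$ and large $N$.

**Lemma 3** *(No outliers).* Fix $\eta,C_0>0$. For all sufficiently small $\gamma$ and every $\varepsilon>0$, typically $\mathcal F$ has the following property. Whenever $\|d'-d\|_N\le C_0\sqrt\gamma$ and $y\le\min d'-\gamma^{7/8}$ is admissible for $d'$,
$$\mathbb P\Big(\lambda_{\min}\big(D_{d'}+\eta P_\Pi-\tilde W\big)<y-\langle(d'-y)^{-1}\rangle-\varepsilon\ \Big|\ \mathcal F\Big)\le2e^{-\varepsilon^2N/16}.$$

*Proof.* Put $g=(d'-y)^{-1}$, $z=\langle g\rangle$ and $k=\tilde h/\sqrt N$.

*Step 1: the revealed rows.* We claim that typically, for all such $(d',y)$,
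$$\|P_VGP_V\|\le C\sqrt\gamma,\qquad\|D_g^{1/2}GP_V\|^2\le z+o_\gamma(1),\qquad\|k^\top D_gGP_V\|=o_\gamma(1). \tag{10}$$
By (G1), (G2) and a union bound, typically the first estimate holds, and every set $E$ of size $nN$ satisfies
$$\|P_EGP_V\|^2\le C\big(\gamma+n\log(e/n)\big).$$

Let $T=\gamma^{-1/8}$, let $y_0$ be the point of $\sqrt\gamma\,\mathbb Z$ nearest to $y$, and put $g^0=1/\max(d-y_0,1/T)$. Then $\|\min(g,T)-g^0\|_N\le(C_0+1)\gamma^{1/4}$. Only polynomially many $y_0$ can occur. By (G1) and (G2), typically all of them satisfy
$$\|D_{g^0}^{1/2}GP_V\|\le\langle g^0\rangle^{1/2}+C\sqrt{T\gamma},\qquad\|k^\top D_{g^0}GP_V\|\le CT\sqrt\gamma .$$

It remains to control $\Delta=|g-g^0|$, whose entries are at most $\gamma^{-7/8}$. Since $\langle g^2\rangle\le1$, the fraction $n(t)$ of entries with $\Delta_i>t$ is at most $C/t^2$. It is also $o_\gamma(1)$ for each fixed $t>0$. Writing $D_\Delta=\int P_{\{\Delta>t\}}\,dt$ and using dominated convergence,
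$$\|D_\Delta^{1/2}GP_V\|^2\le C\gamma^{1/8}+C\int_0^\infty n(t)\log\frac e{n(t)}\,dt=o_\gamma(1).$$
Finally, $D_g\preceq D_{g^0}+D_\Delta$, $\langle g^0\rangle\le z+o_\gamma(1)$, and $\|D_\Delta^{1/2}k\|^2=\langle\Delta\tilde h^2\rangle\le C$. This proves (10).

*Step 2: Gaussian comparison.* Write a unit vector as $x=\alpha\hat{\mathbf 1}+q+r$, with $q\in V\cap\mathbf 1^\perp$ and $r\in V^\perp$. Put $v=P_Vx$, $x_\Pi=P_\Pi x$ and $b=\alpha k+Gq$. By (10),
$$x^\top\tilde Wx=2b^\top x-\langle\tilde h\rangle\alpha^2+r^\top Gr+O(\sqrt\gamma)\|v\|^2 .$$
The term $r^\top Gr$ is independent of $\mathcal F$. By (G3) and (G1), it suffices to show that $\mathbb E_\xi\min_xU(x)\ge-o(1)$, where
$$U(x)=\sum_i\frac{x_i^2}{g_i}-2\big(b+\|r\|\xi\big)^\top x+z+\langle\tilde h\rangle\alpha^2+\eta\|x_\Pi\|^2-C\sqrt\gamma\|v\|^2 .$$

On $\Pi$ we have $\xi=0$, and $|b^\top x_\Pi|\le C\sqrt\gamma\|v\|^2$. Completing the square at the nodes outside $\Pi$ bounds their contribution to the first two terms of $U$ from below by
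$$-b^\top D_gb-2\|r\|\,b^\top D_g\xi-\|r\|^2\xi^\top D_g\xi .$$
By (10),
$$b^\top D_gb\le\alpha^2\langle g\tilde h^2\rangle+z\|q\|^2+o_\gamma(1)\|v\|^2 .$$

The vector $q-x_\Pi$ is a combination, with coefficients at most $1$ in modulus, of $\hat{\mathbf 1}$ and the unit vector along $\mathbf 1_{\Pi^c}$. So, with $\psi=GD_g\xi$, the difference $b^\top D_g\xi-x_\Pi^\top\psi$ is a bounded combination of three fixed Gaussians of variance $O(1/N)$. Completing the square on $\Pi$ gives
$$\sum_{j\in\Pi}\frac{x_j^2}{g_j}-2\|r\|\,x_\Pi^\top\psi\ge-\|r\|^2\sum_{j\in\Pi}g_j\psi_j^2 .$$
The quadratic form $\xi^\top D_g\xi+\sum_{j\in\Pi}g_j\psi_j^2$ has variance $O(1/N)$. Its mean is at most
$$\frac1N\sum_{i\notin\Pi}g_i+\frac1N\sum_{j\in\Pi}\sum_ig_jg_i^2G_{ij}^2\le z+o(1),$$
by the bound on $G^{\circ2}$ in (G5) and $\langle g^2\rangle\le1$. All the bounds on $G$ used here concern $GP_V$ only.

Since $\alpha^2+\|q\|^2+\|r\|^2=1$, we obtain
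$$U(x)\ge\alpha^2\langle g+\tilde h-g\tilde h^2\rangle+\eta\|x_\Pi\|^2-o_\gamma(1)\|v\|^2-\mathcal E(\xi),$$
where $\mathcal E$ does not depend on $x$ and $\mathbb E\mathcal E=o(1)$. Now $\|v\|^2\le4(\alpha^2+\|x_\Pi\|^2)$. By Lemma 2(ii), $U\ge-\mathcal E$ for small $\gamma$. ∎

For the matching upper bound we count the near-ground states
$$\mathcal N_\delta=\{\sigma:\mathcal H(\sigma)\le\mathcal H(\sigma^*)+\delta N\}.$$
For $B\subset\mathbb R^N$, let $B^\varepsilon$ be its $\varepsilon$-neighborhood in the norm $\langle|\cdot|\rangle$.

**Lemma 4** *(Near-ground states).* For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$ and every Borel set $B$,
$$\mathbb E\big[\#\{\sigma\in\mathcal N_\delta:h(\sigma)\in B\};\ \|J\|\le3\big]\le e^{\varepsilon N}\,\mathbb P\big(h(\sigma^*)\in B^\varepsilon\big).$$

*Proof.* Fix $\sigma$, put $t=\sqrt\delta$, and let $J'=J+\frac tN(\sigma\sigma^\top-I)$. Suppose that $\|J\|\le3$ and $\sigma\in\mathcal N_\delta$.

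The overlap $R$ of $\sigma$ with a ground state of $J'$ satisfies $\frac t2(1-R^2)\le\delta$. Up to sign, that ground state therefore differs from $\sigma$ in at most $tN$ spins. Its fields for $J'$ are within $t+12\sqrt t$ of $h(\sigma)$ in the norm $\langle|\cdot|\rangle$. The Gaussian density at $J$ is at most $e^{2tN}$ times the density at $J'$.

Change variables from $J$ to $J'$ and sum over $\sigma$. Each ground state pair is counted at most $2(e/t)^{tN}$ times. The claim follows for small $t$. ∎

**Theorem 3** *(Stability margin of the ground state).* For every $\varepsilon>0$, typically
$$\big|\lambda(\sigma^*,\mu)-\Lambda\big(h(\sigma^*)+2\mu\big)\big|\le\varepsilon .$$
Moreover, there is $\delta>0$ such that typically $\lambda(\sigma,\mu)\le\Lambda(h(\sigma)+2\mu)+\varepsilon$ for all $\sigma\in\mathcal N_\delta$.

*Proof.* On $\Omega$, equation (5) gives $H(\sigma^*,\mu)\succeq D_d-\tilde W-o(1)I$. Apply Lemma 3 with $\Pi=\emptyset$ and $d'=d$, taking $y$ to be the maximizer for $\Lambda(d)$ minus $\gamma^{7/8}$. For small $\gamma$, this proves the lower bound.

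For the upper bound, let $\varepsilon<1$. Delete a node $i$, and let $J_i$ be its vector of couplings. Since $|h_i(\sigma)|\le3\sqrt N$, every $\sigma\in\mathcal N_\delta$ restricts to a configuration within $2\delta N$ of the minimum of the reduced network. For any $\varepsilon'>0$ and small $\delta$, Lemma 4 and Markov's inequality show that typically there are at most $e^{\varepsilon'N}$ such configurations. Their list is independent of $J_i$.

For each of them, and each $\ell\in\varepsilon\mathbb Z$ within distance $N$ of $\min m$, let $K$ be the matrix $D_{h+m}-J-\ell I$ of the reduced network. Take $\varepsilon'$ to be a small multiple of $\varepsilon^4$. By (G4) and a union bound, typically
$$J_i^\top K^{-1}J_i\ge\tfrac1N\operatorname{tr}K^{-1}-\varepsilon$$
for all $i$ and all such $K$ with $K\succeq\frac\varepsilon2I$.

Given $\sigma\in\mathcal N_\delta$, choose a grid point $\ell$ with $\varepsilon\le\lambda(\sigma,\mu)-\ell\le2\varepsilon$. Put $d'=h(\sigma)+m$, $Q=(D_{d'}-J-\ell I)^{-1}$ and $z=\frac1N\operatorname{tr}Q$. The minor of $Q^{-1}$ without node $i$ differs from the corresponding $K$ by $o(1)$ in norm. By interlacing, $\frac1N\operatorname{tr}K^{-1}=z+o(1)$. The Schur complement formula gives
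$$0<1/Q_{ii}\le d_i'-\ell-z+2\varepsilon\qquad\text{for every }i.$$
Thus $y=\ell+z-2\varepsilon$ satisfies $y<\min d'$ and $\langle(d'-y)^{-1}\rangle\le z$. Hence $\Lambda(d')\ge\ell-2\varepsilon\ge\lambda(\sigma,\mu)-4\varepsilon$, and $\varepsilon$ was arbitrary. ∎

### D. Configurations More Stable Than the Ground State

The energy weights all local fields equally, whereas $\Lambda$ gives more weight to the weakest nodes. We exploit this mismatch by flipping weakly held spins whose reversal strengthens those nodes.

Fix $\eta\le a/20$. Let $\Pi_0$ contain each node with probability $\eta/20$, independently of everything else. Let $\Pi$ consist of the first $\lfloor\gamma N\rfloor$ nodes $j\in\Pi_0$ with
$$m_j\ge m^*,\qquad\eta/2\le\tilde h_j\le\eta .$$
For small $\gamma$, Lemma 1 and (7) show that typically there are enough such nodes. If there are not, set $\Pi=\emptyset$.

For $S\subset\Pi$, put
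$$\tau^S=\mathbf 1-2\mathbf 1_S,\qquad f^S=D_{\tau^S}\tilde W\tau^S,\qquad d^S=f^S+m-2\eta\mathbf 1_\Pi .$$
These vectors are determined by $\mathcal F$, and $\|d^S-d\|_N\le C\sqrt\gamma$ on $\Omega$.

To justify Taylor expansions, we steepen the barrier in $\Lambda$. Let
$$F(x)=x^{-1}+N^{-1/2}x^{-3},\qquad\Psi(d')=\max_{y<\min d'}\{y-\langle F(d'-y)\rangle\}.$$
Lowering the maximizer of $\Lambda$ by $N^{-1/8}$ shows that $\Psi\ge\Lambda-2N^{-1/8}$.

Let $y_S$ be the maximizer for $\Psi(d^S)$. Put $x=d^S-y_S$, $w=-F'(x)$ and $\omega_S=\|w\|_N$. Stationarity gives $\langle w\rangle=1$. It follows that $y_S$ is admissible and that
$$\omega_S\ge1,\qquad N^{-3/8}\le\min x\le2,\qquad F''(x)\le4w/x,\qquad\langle w/x\rangle\le\omega_S. \tag{11}$$

**Lemma 5** *(Improving flips).* There are absolute constants $p_0>0$ and $0<\rho\le p_0/e$ with the following property. For every $\eta\le a/20$ and all sufficiently small $\gamma$, typically every $S\subset\Pi$ with $|S|\le\rho|\Pi|$ admits at least $p_0|\Pi|$ nodes $j\in\Pi\setminus S$ with
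$$\Psi(d^{S\cup\{j\}})\ge\Psi(d^S)+20\,\omega_S/N .$$

*Proof.* Write $\omega=\omega_S$, $s=|S|/N$ and $u=\tau^Sw$. By (10), $\|P_\Pi\tilde WP_\Pi\|\le C\sqrt\gamma$.

Call $j\in\Pi$ *soft* if $|f_j^S|\le2\eta$. Since $|f_j^S|\le\eta+2|(\tilde W\mathbf 1_S)_j|$, at most $C\gamma|S|/\eta^2$ pool nodes are not soft. By Lemma 2(i), a soft node has $x_j\ge a-4\eta\ge a/2$, and hence $w_j\le C$.

*Step 1: the effect of one flip.* Flipping a soft $j\notin S$ changes $d_i^S$ by $-2\tau_i^S\tilde W_{ij}$ for $i\ne j$, and changes $d_j^S$ by at most $5\eta$. By (6) and (11), each change is at most $x_i/2$ in modulus. Keeping $y=y_S$ and expanding $F$ gives
$$N\big(\Psi(d^{S\cup\{j\}})-\Psi(d^S)\big)\ge-2(\tilde Wu)_j-256\sum_i\frac{w_i}{x_i}\tilde W_{ij}^2-C.$$
Again by (6) and (11),
$$\big\|(\tilde W^{\circ2}-\hat{\mathbf 1}\hat{\mathbf 1}^\top)(w/x)\big\|_N\le N^{-2/5}N^{3/8}\omega=o(1)\,\omega .$$
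So the sum is at most $2\omega$ for all but $o(N)$ nodes $j$. For the remaining soft nodes,
$$N\big(\Psi(d^{S\cup\{j\}})-\Psi(d^S)\big)\ge-2(\tilde Wu)_j-C\omega. \tag{12}$$

*Step 2: the unrevealed part of $u$.* Let $V_S=\operatorname{span}(\mathbf 1,\mathbf 1_S)$. Write $u=\bar u\mathbf 1+u'+u^\perp$, where $u'$ is a multiple of $\mathbf 1_S$ and $u^\perp\in V_S^\perp$. Here $\bar u$ is the mean of $w$ outside $S$, so $0\le\bar u\le1/(1-s)$.

Separating the soft nodes of $S$ from the others gives $\langle w\mathbf 1_S\rangle\le Cs+C\omega\sqrt{\gamma s}/\eta$. Therefore $\|u'\|_N=o_\gamma(1)\,\omega$. By Lemma 2(iii), $\omega^2-1=\langle(w-1)^2\rangle$ exceeds a positive absolute constant. Consequently
$$\|u^\perp\|_N\ge c_1\omega$$
for an absolute $c_1>0$.

On the pool, $(\tilde W\bar u\mathbf 1)_j=\bar u\tilde h_j\le2$. The bound on $P_\Pi\tilde WP_\Pi$ gives $|(\tilde Wu')_j|\le\omega$ for all but $o_\gamma(1)|\Pi|$ pool nodes. The vector $P_{V_S}\tilde Wu^\perp$ is constant outside $S$, so it is at most $C\omega$ there. Thus all but $o_\gamma(1)|\Pi|$ nodes $j\in\Pi\setminus S$ satisfy
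$$(\tilde Wu)_j\le\big(P_{V_S^\perp}Gu^\perp\big)_j+C\omega. \tag{13}$$

*Step 3: Gaussian tails.* Fix $S$ and condition on $(\tilde h,\Pi,GP_{V_S})$, which determines $u$. Then $P_{V_S^\perp}Gu^\perp$ has the law of
$$\|u^\perp\|_N\,P_{V_S^\perp}Z+Z_0u^\perp/\sqrt N,$$
where $Z\in\mathbb R^N$ and $Z_0\in\mathbb R$ are independent standard Gaussians.

Let $K$ be a large absolute constant and $p_0=\frac18\mathbb P(Z_1\le-K)$. If $|S|\le|\Pi|/2$, the following hold except with probability $5e^{-p_0|\Pi|/8}$:

- at least $3p_0|\Pi|$ nodes of $\Pi\setminus S$ have $Z_j\le-K$;
- the mean of $Z$ outside $S$ lies in $[-1,1]$;
- $Z_0^2\le p_0|\Pi|$.

At most $Z_0^2$ entries of $Z_0u^\perp/\sqrt N$ exceed $\|u^\perp\|_N$. So at least $2p_0|\Pi|$ nodes of $\Pi\setminus S$ have
$$\big(P_{V_S^\perp}Gu^\perp\big)_j\le-(K-2)\|u^\perp\|_N .$$

Choose $K$ so that, with (12) and (13), this gives a gain of at least $20\omega$. Then choose $\rho$ with $\rho\log(e/\rho)\le p_0/16$. A union bound over the at most $(e/\rho)^{\rho|\Pi|}$ sets $S$ completes the proof. ∎

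We can now prove the main result.

**Theorem 4** *(The ground state is not stabilized first).* There is an absolute constant $c>0$ with the following property. Let $\mathcal M_N\subset\mathbb R^N$ be any deterministic set of at most $e^{cN}$ vectors. With probability tending to one, for every $\mu\in\mathcal M_N+\mathbb R\mathbf 1$ there are at least $e^{cN}$ configurations $\sigma$ with
$$\mathcal H(\sigma)\ge\mathcal H(\sigma^*)+cN\qquad\text{and}\qquad\lambda(\sigma,\mu)\ge\lambda(\sigma^*,\mu)+c .$$
In particular, no such $\mu$ is selective.

*Proof.* Take $\eta=a^2\rho/24$, and then take $\gamma$ to be a sufficiently small absolute constant.

Since $Y\mathbf 1=0$ and $Y_{ij}\ge-3/N$ on $\Omega$, we have $\sum_j|Y_{ij}|\le6$. By (6), $\sum_jY_{ij}^2\le6N^{-2/5}$. Hoeffding's inequality shows that, with probability tending to one,
$$\sum_{j\in\Pi_0}|Y_{ij}|\le\eta/2\qquad\text{for all }i. \tag{14}$$
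This event does not involve $\mu$, and we include it in $\Omega$. Common offsets do not affect the conclusion. By a union bound, and after reducing $c$, it suffices to prove that the conclusion holds typically for one $\mu$.

*Step 1: many improving sets.* Let $n=\lfloor\rho|\Pi|\rfloor$. Starting from $S=\emptyset$, repeatedly add a node chosen uniformly among those given by Lemma 5. Stop as soon as both $|S|\ge n/2$ and $\omega_S\le\gamma^{-1/4}$, or else when $|S|=n$.

A given set of size $t\in[n/2,n]$ is reached with probability at most
$$t!\,(p_0|\Pi|)^{-t}\le(\rho/p_0)^t\le e^{-n/2}.$$
So there are at least $e^{n/2}$ terminal sets. Each has $s=|S|/N\ge\rho\gamma/3$ and $\Psi(d^S)\ge\Psi(d^\emptyset)+20s$.

*Step 2: moving away from the barrier.* Let $y=y_S-\gamma^{7/8}$, which is admissible for $d^S$. By (11), this shift lowers $y-\langle F(d^S-y)\rangle$ by at most $\min(\gamma^{7/8},\,2\gamma^{7/4}\omega_S)$.

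If $\omega_S\le\gamma^{-1/4}$, the loss is at most $2\gamma^{3/2}\le s$. Otherwise, every step in the second half of the process gained at least $20\gamma^{-1/4}/N$. The surplus is then of order $\rho\gamma^{3/4}$, which exceeds $\gamma^{7/8}$.

By Lemma 2(i), $\Lambda(d^\emptyset)\ge\Lambda(d)-8\gamma\eta/a^2\ge\Lambda(d)-s$. Hence in both cases, for large $N$,
$$y-\langle(d^S-y)^{-1}\rangle\ge\Lambda(d)+17s .$$

The family of terminal sets is determined by $\mathcal F$. Apply Lemma 3 with $\varepsilon=\rho\gamma/3$, followed by Markov's inequality. Typically, at least half of the terminal sets satisfy
$$\lambda_{\min}\big(D_{d^S}+\eta P_\Pi-\tilde W\big)\ge\Lambda(d)+16s. \tag{15}$$

*Step 3: returning to the network.* Let $\sigma$ be $\sigma^*$ with the spins in $S$ flipped. By (3), (5) and $Y\mathbf 1=0$, the Hessian $H(\sigma,\mu)$ is conjugate, up to an error $o(1)$ in norm, to
$$D_{f^S+m}-\tilde W+Y+2D_{\tau^S}D_{Y\mathbf 1_S}.$$
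We have $Y\succeq0$. The last matrix is diagonal. Its entries are at least $-6s$ outside $S$ by Theorem 2, and at least $-\eta$ on $S$ by (14). The whole matrix therefore dominates $D_{d^S}+\eta P_\Pi-\tilde W-6sI$. By (15) and Theorem 3,
$$\lambda(\sigma,\mu)\ge\Lambda(d)+10s-o(1)\ge\lambda(\sigma^*,\mu)+8s .$$
Finally, (1) and (2) give
$$\mathcal H(\sigma)-\mathcal H(\sigma^*)\ge2sN\Big(\frac\eta2-o(1)-C\sqrt{\gamma\log(e/\gamma)}\Big)\ge\frac{\eta sN}2 .$$
Since $s\ge\rho\gamma/3$, the theorem follows. ∎

## VI. Design Principles for Ising Machines

We now specialize to the random designs proposed in [4]. Let the $m_i=2\mu_i$ be i.i.d. and independent of $J$. Assume that their law does not depend on $N$, and that its support has minimum $m_0$ and finite diameter $\ell$. With $\mathsf h\sim\nu_N$ independent of $m_1$, define
$$\Lambda_N=\sup_{y<m_0}\Big\{y-\mathbb E\frac1{\mathsf h+m_1-y}\Big\}.$$
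Let $\Lambda_N^{\rm hom}$ be the same quantity for the homogeneous design with the same mean.

**Theorem 5** *(Random heterogeneity).* Let $c$ be the constant of Theorem 4.

(i) $\lambda(\sigma^*,\mu)-\Lambda_N\to0$ in probability.

(ii) For large $N$, $\ \Lambda_N\le\Lambda_N^{\rm hom}-\operatorname{Var}(m_1)/\big(2(5+\ell)^3\big)$.

(iii) For every $\varepsilon\in(0,c/2)$ there is $\delta>0$ such that the following holds with probability tending to one. For every offset $t$ with $-c/2\le\Lambda_N+2t\le-\varepsilon$, the OIM with parameters $\mu+t\mathbf 1$ has at least $e^{cN}$ asymptotically stable spin configurations, while every configuration within $\delta N$ of the ground state energy is unstable.

*Proof.* Fix $\varepsilon'>0$ and let $\phi(x)=1/\max(x,\varepsilon')$. Apply the law of large numbers to $m$. Conditionally on $m$, apply Lemma 1, (7) and Lemma 4. For small $\delta$, with probability tending to one, every $\sigma\in\mathcal N_\delta$ then satisfies $\min(h(\sigma)+m)\le m_0+2\varepsilon'$ and
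$$\big|\langle\phi(h(\sigma)+m-y)\rangle-\mathbb E\phi(\mathsf h+m_1-y)\big|\le\varepsilon'\qquad\text{for all }y\le m_0 .$$
A finite grid of $y$ suffices here, because $\|h(\sigma)\|_N\le3$ makes both terms uniformly small as $y\to-\infty$.

Evaluate this estimate at the maximizer for $\Lambda(h(\sigma)+m)$ minus $3\varepsilon'$, where the truncation in $\phi$ is inactive. This gives $\Lambda(h(\sigma)+m)\le\Lambda_N+4\varepsilon'$. Since $h(\sigma^*)\ge0$, maximizing over $y\le m_0-\varepsilon'$ gives $\Lambda(h(\sigma^*)+m)\ge\Lambda_N-2\varepsilon'$.

Theorem 3 now yields (i) and the instability claim in (iii). The stable configurations in (iii) come from Theorem 4, applied conditionally on $\mu$.

For (ii), the supremum may be restricted to $y\ge m_0-1$, because the objective increases below that value. The event $\mathsf h\le4$ has probability at least $1/2$. On it, $x\mapsto(\mathsf h+x-y)^{-1}$ has second derivative at least $2(5+\ell)^{-3}$ on $[m_0,m_0+\ell]$. Jensen's inequality with this curvature gives the claim. ∎

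These results have three consequences for tuning on the SK ensemble.

First, a homogeneous machine stabilizes the ground state at
$$2\bar\mu=\inf_{x>0}\big\{x+\mathbb E(\mathsf h+x)^{-1}\big\}+o(1),$$
and random heterogeneity strictly raises the mean regularization that is needed.

Second, raising the regularization until spin configurations first become stable produces only configurations that are extensively suboptimal. This occurs with positive parameters. Indeed $\Lambda_N\le m_0-1/(2(5+\ell))$, so for small $\varepsilon$ all parameters are positive near the upper end of the window in (iii).

Third, selectivity requires a number of bits of information about the instance that is linear in $N$. Theorem 4 covers any tuning rule with at most $e^{cN}$ possible outputs up to a common offset, whatever its computational cost. In particular, optimizing finitely many shape parameters on a polynomial grid, or redrawing $\mu$ subexponentially many times, cannot produce a selective machine.

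## VII. Conclusion

Selective regularization exists for every network. On the SK ensemble, however, it cannot be obtained from heterogeneity that is independent of the instance: exponentially many worse configurations become stable first, by a margin that does not vanish with $N$. The reason is that the energy is a linear function of the local fields, while the stability margin is a concave one.

The results have three limits. The proofs use Gaussian couplings, so the corresponding statements for the Erdős–Rényi ensembles of [3], [4] remain open. The constant $c$ comes from a compactness argument and is not explicit. Finally, the theorems concern the stability of spin configurations. They do not estimate basins of attraction, and so they leave open whether heterogeneity improves the solutions reached under noise or time-varying regularization.

## References

[1] T. Wang and J. Roychowdhury, "OIM: Oscillator-based Ising machines for solving combinatorial optimisation problems," *Unconventional Computation and Natural Computation*, 2019.

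[2] M. K. Bashar, Z. Lin, and N. Shukla, "Stability of oscillator Ising machines: Not all solutions are created equal," arXiv:2301.07601.

[3] M. Erementchouk, A. Shukla, and P. Mazumder, "On computational capabilities of Ising machines based on nonlinear oscillators," arXiv:2105.07591.

[4] A. Allibhoy, A. N. Montanari, F. Pasqualetti, and A. E. Motter, "Global optimization through heterogeneous oscillator Ising machines," arXiv:2505.17027.

[5] A. Allibhoy and F. Pasqualetti, "Computing with coupled oscillator networks: Optimization, memory, and modern AI primitives," arXiv:2610.39703.

[6] M. Sellke, "On marginal stability in low temperature spherical spin glasses," arXiv:2409.15728.

[7] D. Minzer, A. Sah, and M. Sawhney, "On perfectly friendly bisections of random graphs," *Ann. Probab.*, 2024.

[8] Y. Dandi, D. Gamarnik, and L. Zdeborová, "Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality," preprint, 2023.

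[9] H.-J. Sommers and W. Dupont, "Distribution of frozen fields in the mean-field theory of spin glasses," *J. Phys. C*, 1984.

[10] A. Auffinger, W.-K. Chen, and Q. Zeng, "The SK model is infinite step replica symmetry breaking at zero temperature," arXiv:1703.06872.

[11] H.-B. Chen, "FRSB in the SK spin glass: Convergence to full-interval support at zero temperature," arXiv:2607.18032.

[12] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[13] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," *Ann. Probab.*, 2024.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[15] C. Delorme and S. Poljak, "Laplacian eigenvalues and the maximum cut problem," *Math. Program.*, 1993.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

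[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[19] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, 1997.
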